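# Sample Complexity of Greedy Self-Play Finding Coarse Correlated Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Fictitious play and $\varepsilon$-greedy choose the action that has done best so far. Both have linear regret against an adaptive opponent, and simultaneous fictitious play has linear regret even against itself. Guarantees for such rules have therefore been confined to special games or special trajectories. We prove guarantees for every finite game. If one randomly chosen player revises her record in each round, fictitious play gives every player regret $\mathcal O(\sqrt{T\log T})$, so the empirical play converges to the set of coarse correlated equilibria. The same holds for follow-the-regularized-leader with any constant step size. For two players with $m$ actions our bound is $\mathcal O(\sqrt{mT\log T})$, and we prove a lower bound of $\Omega(\sqrt{mT})$. Under bandit feedback, $N$ independent $\varepsilon$-greedy learners who estimate payoffs from their exploration rounds have regret $\widetilde{\mathcal O}((Nm^2)^{1/3}T^{2/3})$. Our analysis splits the regret into a sampling term, a leader term and a look-ahead term, and controls the last one by running the dynamics backward in time.

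## 1 Introduction

In fictitious play (Brown, 1951), each player best responds to her record of what the others have played. The rule needs no step size and accesses the game only through best responses, which makes it a basis for self-play in large games (Heinrich et al., 2015). Its bandit counterpart, $\varepsilon$-greedy, is a common choice for independent learners in multi-agent reinforcement learning (Wunder et al., 2010).

Theory gives these rules little support in general-sum games. The usual benchmark there is the set of coarse correlated equilibria (CCE), which the empirical play approaches exactly when all regrets are at most $o(T)$. The standard way to ensure this is to smooth the best response until it is safe against every opponent (Hannan, 1957; Fudenberg and Levine, 1995; Hart and Mas-Colell, 2000). Greedy rules are not safe in this sense.

One may still hope that they do well against each other. Robinson (1951) proved this for fictitious play in zero-sum games, although the rate can be an arbitrarily slow polynomial (Abernethy et al., 2026). In general-sum games, simultaneous fictitious play can miscoordinate forever (Fudenberg and Kreps, 1993). Its regret is sublinear along trajectories on which the players rarely switch actions (Fudenberg and Levine, 1995; Monderer et al., 1997), but that is a hypothesis about the outcome of learning. This leaves the following question.

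**Question 1.** *Can greedy learners who play against each other have sublinear regret in every game, and how many rounds do they need to find an approximate CCE?*

### 1.1 Our Work

We answer Question 1 for both rules.

- **Fictitious play.** Let one uniformly random player revise her record in each round. In every finite game, every player then has regret $\mathcal O(\sqrt{T\log T})$ almost surely. Best responses are exact, and payoffs are not perturbed. A $\gamma$-CCE is found in $\widetilde{\mathcal O}(m/\gamma^2)$ rounds for two players with $m$ actions. In an $N$-player extensive-form game with $Z$ leaves, $\widetilde{\mathcal O}(N^2Z/\gamma^2)$ rounds suffice.
- **$\varepsilon$-greedy.** Independent learners who see only their own noisy rewards find a $\gamma$-CCE in $\widetilde{\mathcal O}(Nm^2/\gamma^3)$ rounds. No revision schedule is needed.
- **Tightness.** For two players, our bound for fictitious play is tight in $m$ and $T$ jointly, up to a factor $\sqrt{\log T}$.

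To our knowledge, no $o(T)$ bound valid in all finite games was known for either rule. Both upper bounds come from one concentration inequality for time-reversed trajectories.

### 1.2 Paper Organization

Section 2 defines the learning rules. Section 3 defines the convergence criterion and shows why adversarial analysis cannot establish it. Section 4 states the results and proves the main theorem from three propositions. Section 5 discusses related work and open questions. The appendices contain the remaining proofs.

### 1.3 Notations

We write $\Delta(\mathcal A)$ for the probability distributions on a finite set $\mathcal A$, $e_b$ for the point mass at $b$, and $\mathbf 1\{\cdot\}$ for an indicator. Logarithms are natural, and $\widetilde{\mathcal O}$ hides logarithmic factors. A sum over $t$ runs from $1$ to $T$ unless stated otherwise.

## 2 Greedy Learning Methods and the Size of a Game

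### 2.1 Finite Games

There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$ of size $m_i\le m$ and a payoff function $u_i:\prod_j\mathcal A_j\to[0,1]$, extended multilinearly to mixed strategies. The profile played in round $t$ is $a^t=(a_i^t,a_{-i}^t)$.

### 2.2 Asynchronous Fictitious Play

Player $i$ keeps a score vector $y_i\in\mathbb R^{\mathcal A_i}$. She has a continuous regularizer $h_i:\Delta(\mathcal A_i)\to[0,B_i]$ and a fixed choice map
$$\varphi_i(y)\in\arg\max_{x\in\Delta(\mathcal A_i)}\ \langle x,y\rangle-h_i(x).$$
Fictitious play is the case $h_i=0$, $B_i=0$. Ties may be broken lexicographically, uniformly at random, or by any other rule that depends only on $y$. General $h_i$ gives follow-the-regularized-leader (FTRL). For example, Hedge with step size $\eta$ has $B_i=(\log m_i)/\eta$.

Fix revision probabilities $\pi_i>0$ that sum to one. Set $y_i^0=0$ and $x_i^t=\varphi_i(y_i^t)$. In round $t$, the players independently draw $a_i^t\sim x_i^{t-1}$. A reviser $c_t\sim\pi$ is drawn independently of these actions and of the past, and
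$$y_i^t=y_i^{t-1}+\mathbf 1\{c_t=i\}\,u_i(\cdot,a_{-i}^t).\tag{1}$$
This is the schedule that results when each player revises at the rings of her own Poisson clock, as in Blume (1993).

### 2.3 Independent $\varepsilon$-Greedy

Here player $i$ observes only a reward $r_i^t\in\{0,1/Q,\dots,1\}$, for an integer $Q\ge1$. The vector $r^t$ is drawn afresh from a law $P(\cdot\mid a^t)$ under which $r_i^t$ has mean $u_i(a^t)$. Bernoulli rewards have $Q=1$ and allow arbitrary real payoffs.

In each round, player $i$ independently explores with probability $\varepsilon_i\in(0,1]$, by playing a uniformly random action. Otherwise she plays the first action with the largest estimate. The estimate of an action is its average reward over the rounds in which she explored it, and is zero if there are none. Thus only exploration rounds enter the estimates, as in Langford and Zhang (2007). Several players may explore in the same round.

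### 2.4 Size of a Game

**Definition 1.** A game has *size* $(D,Q)$ if there are maps $\alpha_i:\mathcal A_i\to\mathbb R^{d_i}$ and $w_i:\mathcal A_{-i}\to\{0,\dots,Q\}^{d_i}$ with $\sum_id_i\le D$ and
$$u_i(b,a_{-i})=\langle\alpha_i(b),w_i(a_{-i})\rangle .$$

This definition is used only in the analysis, and it excludes no game.

1. Taking $w_i(a_{-i})=e_{a_{-i}}$ shows that every game has size $(\sum_i|\mathcal A_{-i}|,1)$. In particular, two-player games with real payoffs have size $(2m,1)$.
2. If all payoffs are multiples of $1/Q$, taking $w_i(a_{-i})=Q\,u_i(\cdot,a_{-i})$ gives size $(Nm,Q)$.
3. An extensive-form game with $Z$ leaves has size $(NZ,1)$. Let $w_i(a_{-i})$ indicate the leaves consistent with $a_{-i}$. Let $\alpha_i(b)$ equal the payoff times the chance probability on leaves consistent with $b$, and zero elsewhere. After identifying strategies that are consistent with the same leaves, we also have $m\le2^Z$.

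## 3 Coarse Correlated Equilibrium

**Definition 2.** A distribution $\nu$ on profiles is a *$\gamma$-CCE* if $\mathbb E_{a\sim\nu}[u_i(b,a_{-i})-u_i(a)]\le\gamma$ for all $i$ and $b\in\mathcal A_i$. The *regret* of player $i$ is
$$\mathrm{Reg}_i(T)=\max_{b\in\mathcal A_i}\sum_t\big[u_i(b,a_{-i}^t)-u_i(a^t)\big].$$

Regret counts all rounds, whether or not the player recorded them. The empirical distribution of $a^1,\dots,a^T$ is a $\gamma$-CCE if and only if every regret is at most $\gamma T$.

**Example 1.** Two players have two actions each. Both receive $1$ if their actions differ and $0$ otherwise. Along any play, each player has a fixed action that earns at least $T/2$.

Suppose both use lexicographic fictitious play and revise in every round. By symmetry they always choose the same action, so each has regret at least $T/2$. This is the miscoordination of Fudenberg and Kreps (1993). It persists under any reweighting of past rounds that is common to both players.

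Suppose instead that the second player is an adversary who knows the first player's greedy action and copies it. Then asynchronous lexicographic fictitious play earns $0$, and $\varepsilon$-greedy earns $\varepsilon T/2$ in expectation. So a proof of sublinear regret for these rules must use the fact that the opponents are learners too.

## 4 Main Result and Technique Overview

**Theorem 1.** *Let the game have size $(D,Q)$, and let the players follow (1). Fix $T\ge1$ and $\delta\in(0,1)$, and put $L=D\log(QT+1)+\log(2Nm/\delta)$. With probability at least $1-\delta$, every player $i$ satisfies*
$$\mathrm{Reg}_i(T)\le\frac{B_i}{\pi_i}+4\sqrt{\frac{TL}{\pi_i}}.$$
*In particular, fictitious play with $\pi_i=1/N$ has regret at most $4\sqrt{NTL}$ and finds a $\gamma$-CCE in $\widetilde{\mathcal O}(ND/\gamma^2)$ rounds.*

**Remark 1.** The dynamics do not depend on $T$. Taking $\delta=(T+1)^{-2}$ and applying the Borel–Cantelli lemma gives $\mathrm{Reg}_i(T)\le\mathcal O(\sqrt{T\log T})$ almost surely. For Hedge, the term $\eta T$ in the usual bound is replaced by a term that does not depend on $\eta$. Every constant step size therefore gives sublinear regret.

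**Remark 2.** In a two-player zero-sum game, the duality gap of the empirical strategies equals $(\mathrm{Reg}_1+\mathrm{Reg}_2)/T$. For asynchronous fictitious play it is therefore $\mathcal O(\sqrt{m\log T/T})$. Up to the logarithm, this is the rate that Karlin (1959) conjectured for the deterministic process, where it fails (Daskalakis and Pan, 2014; Wang, 2025).

**Theorem 2.** *Let the players use independent $\varepsilon$-greedy in any finite game. Fix $T\ge1$ and $\delta\in(0,1)$, and put $L=2Nm\log(QT+1)+\log(4Nm/\delta)$. With probability at least $1-\delta$, every player $i$ satisfies*
$$\mathrm{Reg}_i(T)\le\varepsilon_iT+17\sqrt{\frac{m_iTL}{\varepsilon_i}}.$$
*With $\varepsilon_i=\min\{1,(mL/T)^{1/3}\}$, the regret is at most $18(mL)^{1/3}T^{2/3}$. With $\varepsilon_i=\gamma/2$, a $\gamma$-CCE is found in $\widetilde{\mathcal O}(Nm^2/\gamma^3)$ rounds.*

**Theorem 3.** *There are constants $c,m_0>0$ such that the following holds for all $T\ge m\ge m_0$. In some two-player game with at most $m$ actions per player, asynchronous fictitious play with $\pi=(\frac12,\frac12)$ and lexicographic tie-breaking satisfies*
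$$\mathbb E[\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)]\ge c\sqrt{mT}.$$

Theorems 2 and 3 are proved in Appendices D and E.

### 4.1 Technique Overview

Fix a player $i$ and an action $b$. We write $\sum_t[u_i(b,a_{-i}^t)-u_i(a^t)]$ as the sum of three terms.

❶ **Term I: Sampling.** This term replaces the realized play by the player's record and by expected payoffs:
$$\mathrm I(b)=\sum_t\big[u_i(b,a_{-i}^t)-u_i(a^t)\big]-\frac{y_i^T(b)}{\pi_i}+\sum_tu_i(x^{t-1}).$$

❷ **Term II: Leader.** This is the regret, on the recorded rounds, of a player who sees each observation before responding to it:
$$\mathrm{II}(b)=\frac1{\pi_i}\Big[y_i^T(b)-\sum_{t:c_t=i}u_i(x_i^t,a_{-i}^t)\Big].$$

❸ **Term III: Look-Ahead.** This is the advantage of that foresight:
$$\mathrm{III}=\frac1{\pi_i}\sum_{t:c_t=i}u_i(x_i^t,a_{-i}^t)-\sum_tu_i(x^{t-1}).$$

Term III is the difficult one, because $x_i^t$ has been fitted to $a_{-i}^t$. The classical analysis uses a small step size to keep $x_i^t$ close to $x_i^{t-1}$. An exact best response has no such stability.

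We use a different property. The reviser's observation is generated by the other players, and their scores do not change in that round. So the observation has the same probability whether it is computed from the scores before the revision or from those after it. A trajectory therefore has the same probability as its reversal under a process that starts from the final scores and subtracts observations. In that process $a_{-i}^t$ is drawn after $x_i^t$ is fixed, and Term III is a martingale up to one boundary term. A union bound over the possible final scores costs $D\log(QT+1)$.

#### 4.1.1 Bound on Each Term

The following statements hold in the setting of Theorem 1. They are proved in Appendix C.

**Proposition 1** (Sampling). *For each $i$ and $b$, with probability at least $1-e^{-L}$,*
$$\mathrm I(b)\le\sqrt{2TL/\pi_i}+2L.$$

**Proposition 2** (Leader). *For each $i$ and $b$, we always have $\mathrm{II}(b)\le B_i/\pi_i$.*

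**Proposition 3** (Look-Ahead). *For each $i$, with probability at least $1-(QT+1)^De^{-L}$,*
$$\mathrm{III}\le1+\sqrt{2TL/\pi_i}+L/\pi_i.$$

The proofs use the optimality of $\varphi_i$ only for player $i$ herself. Her guarantee thus holds whenever each opponent plays an arbitrary fixed function of that opponent's own score.

#### 4.1.2 Proof of Theorem 1

*Proof.* The three propositions hold for all $i$ and $b$, except with probability at most
$$Nme^{-L}+N(QT+1)^De^{-L}\le\delta.$$
Let $\beta=\sqrt{TL/\pi_i}$. If $L/\pi_i>T/16$, then $4\beta>T$ and the claim is trivial. Otherwise $1\le L\le L/\pi_i\le\beta/4$. Adding the three bounds gives
$$\mathrm{Reg}_i(T)\le\frac{B_i}{\pi_i}+2\sqrt2\,\beta+\frac{4L}{\pi_i}\le\frac{B_i}{\pi_i}+4\beta.\qquad\blacksquare$$

## 5 Related Work and Future Work

Table 1 compares self-play guarantees for rules that do not rely on a small step size.

| Rule | Games | Feedback | Regret |
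|---|---|---|---|
| Fictitious play (Robinson, 1951; Shapiro, 1958) | zero-sum | full | $\mathcal O(T^{1-1/(m_1+m_2-2)})$ |
| Fictitious play (Abernethy et al., 2021) | diagonal zero-sum | full | $\mathcal O(\sqrt T)$ |
| Optimistic fictitious play (Lazarsfeld et al., 2025) | $2\times2$ zero-sum, interior equilibrium | full | $\mathcal O(1)$ |
| Constant-step gradient descent (Bailey and Piliouras, 2019) | $2\times2$ zero-sum | full | $\mathcal O(\sqrt T)$ |
| Simultaneous fictitious play (Example 1) | $2\times2$ general-sum | full | $\Omega(T)$ |
| **Asynchronous fictitious play and FTRL (Theorem 1)** | **all** | full | $\mathcal O(\sqrt{T\log T})$ |
| **Independent $\varepsilon$-greedy (Theorem 2)** | **all** | bandit | $\widetilde{\mathcal O}(T^{2/3})$ |

*Table 1: Dependence on $T$. The zero-sum rows bound the sum of the two regrets.*

### 5.1 Zero-Sum Games

Daskalakis and Pan (2014) refuted Karlin's conjecture under adversarial tie-breaking. Wang (2025) gave a game with gap $\Omega(T^{-1/3})$ in which no ties occur after the first step. Abernethy et al. (2026) obtained arbitrarily slow polynomial rates without ties. Remark 2 shows that no such example survives a random order of revision.

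### 5.2 General-Sum Games

The closest results are the rare-switching theorems of Fudenberg and Levine (1995) and Monderer et al. (1997), and the convergence of the continuous-time fictitious play flow to the set of CCE (Ostrovski and van Strien, 2014). Theorem 1 concerns a discrete process, makes no hypothesis on the trajectory, and gives a rate. Earlier analyses of $\varepsilon$-greedy in games treat special classes, such as $2\times2$ games (Wunder et al., 2010) and auctions (Feng et al., 2021).

Li and Tewari (2018) show that best responding to a random subsample of the past is no-regret. Their subsample is redrawn in every round, which makes the learner unpredictable. The record in (1) is never redrawn, and Example 1 shows that our rule remains exploitable.

Algorithms designed for low regret have better rates than greedy rules. Examples are optimistic Hedge with full feedback (Daskalakis et al., 2021) and Exp3 with bandit feedback (Auer et al., 2002). Our contribution is that their smoothing is not needed for convergence at a polynomial rate.

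### 5.3 Time Reversal

Proposition 2 is the be-the-leader inequality (Hannan, 1957; Kalai and Vempala, 2005). Pairing forward and backward martingales is due to Lyons and Zheng (1988), and Peyre (2008) uses this idea to prove the Carne–Varopoulos bound for reversible chains. Our chains are not reversible. Condition (2) below takes the place of reversibility. It is a discrete relative of the volume preservation known for replicator dynamics (Hofbauer, 1996) and for alternating gradient play (Bailey et al., 2020).

### 5.4 Future Work

We do not know whether the factor $\sqrt{\log T}$ is necessary, and we have no lower bound in terms of $N$. Our argument does not cover history-dependent tie-breaking. It also does not cover versions of $\varepsilon$-greedy or Q-learning that learn from greedy rounds. In those versions a player's observation depends on the estimate that it changes, so condition (2) fails.

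## 6 Conclusion

Asynchronous fictitious play and independent $\varepsilon$-greedy find approximate coarse correlated equilibria in every finite game, although an adversary can exploit both. In self-play their trajectories can be reversed without changing their probability, and this supplies the control that regularization normally provides.

## Appendix A: Table of Notations

| Symbol | Meaning |
|---|---|
| $(D,Q)$ | size of the game (Definition 1) |
| $c_t,\ \pi_i$ | reviser in round $t$, and revision probabilities |
| $y_i^t,\ x_i^t$ | score and mixed strategy after round $t$ |
| $B_i$ | bound on the regularizer, zero for fictitious play |
| $z^t,\ \ell^t,\ K$ | integer state, label of round $t$, and law of the label |
| $L$ | logarithmic factor in the theorem being proved |

## Appendix B: Some Lemmas

**Lemma 1** (Freedman, 1975). *Let $X_1,\dots,X_T$ be martingale differences with $X_t\le R$, where $R>0$, and with conditional variances at most $v$. For every $L>0$,*
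$$\mathbb P\Big(\sum_tX_t>\sqrt{2vTL}+RL\Big)\le e^{-L}.$$

Now let $\mathcal L$ be a finite set of labels, and let $w:\mathcal L\to\mathbb Z^d$. For each $z\in\mathbb Z^d$, let $K(z,\cdot)$ be a probability distribution on $\mathcal L$. Consider the chain
$$z^0=0,\qquad\ell^t\sim K(z^{t-1},\cdot),\qquad z^t=z^{t-1}+w(\ell^t).$$
The condition we need is
$$K(z+w(\ell),\ell)=K(z,\ell)\quad\text{for all }z\in\mathbb Z^d,\ \ell\in\mathcal L.\tag{2}$$

**Lemma 2** (Reversal). *Suppose that (2) holds and that $z^T$ always lies in a finite set $S$. Let $f_t:\mathbb Z^d\times\mathcal L\to\mathbb R$, and put $\bar f_t(z)=\sum_\ell K(z,\ell)f_t(z,\ell)$. Suppose that for all $t,z,\ell$,*
$$f_t(z,\ell)-\bar f_t(z)\le R\qquad\text{and}\qquad\sum_{\ell'}K(z,\ell')f_t(z,\ell')^2\le v.$$
*Then for every $L>0$,*
$$\mathbb P\Big(\sum_t\big[f_t(z^t,\ell^t)-\bar f_t(z^t)\big]>\sqrt{2vTL}+RL\Big)\le|S|\,e^{-L}.$$

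Note that $f_t$ is evaluated at $z^t$, which already depends on $\ell^t$.

*Proof.* Let $\lambda=\sqrt{2vTL}+RL$. For $s\in S$, define a backward chain with law $\mathbb P_s$ as follows. Set $\tilde z^T=s$. For $t=T,\dots,1$, draw $\tilde\ell^t\sim K(\tilde z^t,\cdot)$ and set $\tilde z^{t-1}=\tilde z^t-w(\tilde\ell^t)$. This chain need not end at $0$.

The variables $f_t(\tilde z^t,\tilde\ell^t)-\bar f_t(\tilde z^t)$, taken in the order $t=T,\dots,1$, are martingale differences under $\mathbb P_s$. By Lemma 1, their sum exceeds $\lambda$ with probability at most $e^{-L}$.

Take any sequence $(\ell^1,\dots,\ell^T)$ with $\sum_tw(\ell^t)=s$. Along this sequence the two chains visit the same states, that is, $\tilde z^t=z^t$. By (2), its forward and backward probabilities agree:
$$\prod_tK(z^{t-1},\ell^t)=\prod_tK(z^t,\ell^t).$$
Add this identity over those sequences for which the sum in the lemma exceeds $\lambda$. It follows that the event in the lemma, intersected with $\{z^T=s\}$, has probability at most $e^{-L}$. Summing over $s\in S$ completes the proof. $\blacksquare$

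## Appendix C: Proof of Propositions 1–3

### C.1 Proof of Proposition 1

We have $\mathrm I(b)=\sum_tX_t$, where
$$X_t=\Big(1-\frac{\mathbf 1\{c_t=i\}}{\pi_i}\Big)u_i(b,a_{-i}^t)+\big[u_i(x^{t-1})-u_i(a^t)\big].$$
Given the past and $a^t$, the first summand has mean zero and variance at most $1/\pi_i-1$. Given the past, the second has mean zero and variance at most $1/4$. The second is determined by the past and $a^t$, so the two are conditionally uncorrelated. Also $X_t\le2$. Apply Lemma 1 with $v=1/\pi_i$ and $R=2$. $\blacksquare$

### C.2 Proof of Proposition 2

Let $\Psi(y)=\max_x\{\langle x,y\rangle-h_i(x)\}$. Since $x_i^t$ attains the maximum at $y_i^t$,
$$\Psi(y_i^t)-\Psi(y_i^{t-1})\le\langle x_i^t,\,y_i^t-y_i^{t-1}\rangle=\mathbf 1\{c_t=i\}\,u_i(x_i^t,a_{-i}^t).$$
Sum over $t$, and use $\Psi(0)\le0$ and $\Psi(y_i^T)\ge y_i^T(b)-B_i$. $\blacksquare$

### C.3 Proof of Proposition 3

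Let $z_j^t=\sum_{s\le t:\,c_s=j}w_j(a_{-j}^s)$, so that $y_j^t(b)=\langle\alpha_j(b),z_j^t\rangle$. For any integer vector $z=(z_1,\dots,z_N)$, define
$$x_j(z)=\varphi_j\big((\langle\alpha_j(b),z_j\rangle)_{b\in\mathcal A_j}\big).$$
Then $x^t=x(z^t)$, and $x_j(z)$ depends only on the block $z_j$.

Label round $t$ by $\ell^t=(c_t,a^t_{-c_t})$. Given the past, this label has law $K(z^{t-1},\cdot)$, where
$$K\big(z,(c,a_{-c})\big)=\pi_c\prod_{j\ne c}x_j(z)(a_j).$$
The label $(c,a_{-c})$ adds $w_c(a_{-c})$ to the block $z_c$ and changes nothing else. The right side above does not depend on $z_c$, so (2) holds. Every coordinate of $z^T$ lies in $\{0,\dots,QT\}$, so we may take $|S|\le(QT+1)^D$.

For every $t$, use the function
$$f\big(z,(c,a_{-c})\big)=\begin{cases}u_i(x_i(z),a_{-i})/\pi_i,&c=i,\\0,&c\ne i.\end{cases}$$
Then $\bar f(z)=u_i(x(z))$, and Lemma 2 applies with $R=v=1/\pi_i$. With the stated probability,
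$$\frac1{\pi_i}\sum_{t:c_t=i}u_i(x_i^t,a_{-i}^t)\le\sum_tu_i(x^t)+\sqrt{2TL/\pi_i}+L/\pi_i.$$
Finally, $\sum_tu_i(x^t)-\sum_tu_i(x^{t-1})=u_i(x^T)-u_i(x^0)\le1$. $\blacksquare$

## Appendix D: Proof of Theorem 2

### D.1 The Chain

The block $z_j$ stores two integers for each action $b$ of player $j$. They are the number $n_{j,b}$ of times she has explored $b$, and $Q$ times the total reward from those rounds, denoted $k_{j,b}$. Hence we may take $|S|\le(QT+1)^{2Nm}$.

For an arbitrary integer state, let $\mu_{j,b}(z)$ be $k_{j,b}/(Qn_{j,b})$ clipped to $[0,1]$ if $n_{j,b}\ge1$, and zero otherwise. Let $g_j(z)$ be the first maximizer of $\mu_{j,\cdot}(z)$. Let $x_j(z)$ be the resulting $\varepsilon_j$-greedy distribution. All of these depend only on $z_j$.

Label a round by $\ell=(E,a,r)$, where $E$ is the set of explorers. Then
$$K(z,\ell)=P(r\mid a)\prod_{j\in E}\frac{\varepsilon_j}{m_j}\prod_{j\notin E}(1-\varepsilon_j)\,\mathbf 1\{a_j=g_j(z)\}.$$
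The label changes only blocks in $E$, and its probability depends only on blocks outside $E$. So (2) holds.

Fix a player $i$, and drop her index from $n$, $\mu$ and $g$. A superscript $t$ denotes evaluation at $z^t$. Put
$$p=\frac{\varepsilon_i}{m_i},\qquad\beta=\sqrt{TL/p},\qquad t_0=\lceil16L/p\rceil,\qquad G(z)=u_i\big(g(z),x_{-i}(z)\big).$$
If $L/p>T/289$, then $17\beta>T$ and the claim is trivial. So assume $L/p\le T/289$. Then $L/p\le\beta/17$ and $t_0\le T$.

### D.2 Exploration Counts

The count $n_b^s$ is binomial with parameters $s$ and $p$. By Lemma 1, except with probability $2mTe^{-L}$, all $b$ and all $t_0\le s\le T$ satisfy
$$|n_b^s-ps|\le\sqrt{2psL}+L\le2\sqrt{psL}\le ps/2.\tag{3}$$
On this event,
$$\Big|\frac{ps}{n_b^s}-1\Big|\le\kappa_s:=4\sqrt{\frac L{ps}}\le1.\tag{4}$$

### D.3 The Leader and Look-Ahead Terms

For $t>t_0$, let $\rho_t(z)$ be the point of $[1-\kappa_{t-1},1+\kappa_{t-1}]$ nearest to $p(t-1)/\max\{n_{g(z)}-1,1\}$. Define
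$$f_t(z,\ell)=\frac{\rho_t(z)}p\,\mathbf 1\{i\in E,\ a_i=g(z)\}\,\big(r_i-\mu_{g(z)}(z)\big).$$
Set $f_t=0$ for $t\le t_0$.

Let $t>t_0$, and write $g=g^t$. Since $g$ maximizes $\mu^t$,
$$t\max_b\mu_b^t-(t-1)\max_b\mu_b^{t-1}\le\mu_g^t+(t-1)(\mu_g^t-\mu_g^{t-1}).$$
If $g$ is not explored in round $t$, the last term is zero. If it is explored, then $n_g^{t-1}=n_g^t-1$, and on the event (3) we have $n_g^{t-1}\ge1$ and
$$\mu_g^t-\mu_g^{t-1}=\frac{r_i^t-\mu_g^t}{n_g^{t-1}}.$$
By (4), the last term equals $f_t(z^t,\ell^t)$ in both cases. Summing over $t>t_0$ gives, for every $b$,
$$T\mu_b^T\le t_0+\sum_{t>t_0}\big[\mu_{g^t}^t+f_t(z^t,\ell^t)\big].\tag{5}$$

For $t>t_0$ we have $\bar f_t(z)=\rho_t(z)\big(G(z)-\mu_{g(z)}(z)\big)$. Hence
$$\mu_{g(z)}(z)+\bar f_t(z)\le G(z)+\kappa_{t-1},\qquad\text{and}\qquad\sum_{t>t_0}\kappa_{t-1}\le8\beta.$$
Since $0\le\rho_t\le2$, Lemma 2 applies with $R=v=4/p$. Combine it with (5), and use $\sum_{t>t_0}G(z^t)\le1+\sum_tG(z^{t-1})$. Except with additional probability $|S|e^{-L}$, every $b$ satisfies
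$$T\mu_b^T\le\sum_tG(z^{t-1})+t_0+1+(8+\sqrt8)\beta+4L/p.\tag{6}$$

### D.4 The Sampling Term

Let $I_b^t$ indicate that player $i$ explores $b$ in round $t$, and put
$$X_t=\big[u_i(b,a_{-i}^t)-I_b^tr_i^t/p\big]+\big[u_i(x(z^{t-1}))-u_i(a^t)\big].$$
Both brackets have conditional mean zero. Their conditional standard deviations are at most $1/\sqrt p$ and $1/2$. So Lemma 1 applies with $v=9/(4p)$ and $R=2$. Except with probability $me^{-L}$, every $b$ satisfies
$$\sum_t\big[u_i(b,a_{-i}^t)-u_i(a^t)\big]\le\frac{n_b^T\mu_b^T}p-\sum_tu_i(x(z^{t-1}))+\sqrt{9/2}\,\beta+2L.$$
By (3), $n_b^T\mu_b^T/p\le T\mu_b^T+2\beta$. Also $u_i(x(z))\ge G(z)-\varepsilon_i$ and $t_0+1\le18L/p$. Substituting (6) gives
$$\mathrm{Reg}_i(T)\le\varepsilon_iT+15\beta+24L/p\le\varepsilon_iT+17\beta.$$
The total failure probability for player $i$ is at most $(2mT+|S|+m)e^{-L}\le\delta/N$. A union bound over the players completes the proof. $\blacksquare$

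## Appendix E: Proof of Theorem 3

The game leads the players through $J$ fresh copies of matching pennies. Each copy lasts at least $\tau$ rounds and contributes regret of order $\sqrt\tau$. Restarting a small game inside a larger one is also the mechanism of the deterministic lower bounds of Daskalakis and Pan (2014) and Wang (2025).

### E.1 The Game

Assume $m\ge65$, and put
$$J=\lfloor m/65\rfloor,\qquad\tau=\lfloor T/(65J)\rfloor\ge1,\qquad n=J\tau.$$
In tie-breaking order, the rows are $o$, followed by the blocks $(k,0),(k,1),(k,-1)$ for $k=1,\dots,J$. The columns are $*$ and $o$, followed by the blocks $(l,1),(l,-1)$ for $l=1,\dots,J$. For a row $(k,\sigma)$ and a column $(l,\sigma')$, let
$$M=\mathbf 1\{k>l\}+\tfrac12\sigma\sigma'\,\mathbf 1\{k=l\}.$$
The payoff pairs $(u_1,u_2)$ are as follows.

| | $*$ | $o$ | $(l,\sigma')$ |
|---|---|---|---|
| $o$ | $(1,-1)$ | $(0,0)$ | $(-1,0)$ |
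| $(k,\sigma)$ | $(0,-2)$ | $\big(\frac1n-\frac{k-1}J,\,-2\big)$ | $(M,-M)$ |

All payoffs lie in $[-2,1]$. Rescaling them to $[0,1]$ leaves the play unchanged and divides regret by $3$, so we work with the table as given.

Call a round a *row step* or a *column step* according to who revises. Let $q_l$ be the number of block-$l$ columns that the row player has recorded, and let $X_l$ be the sum of their signs. Define $p_k$ and $Y_k$ in the same way for the block-$k$ rows that the column player has recorded.

### E.2 The Opening

Let $\Omega$ be the event that round $1$ is a row step and round $2$ is a column step. It has probability $1/4$. We condition on $\Omega$ in E.2 and E.3.

The profile in the first two rounds is $(o,*)$. It is then $(o,o)$ until column $o$ has been recorded $n+1$ times, at which point the row player moves to $(1,0)$. At the next column step, the column player moves to $(1,1)$. Call this round $t_1$. Then $\mathbb E\,t_1=2n+6$.

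From then on only block actions are played. Indeed, row $o$ already trails $(1,0)$ and loses to it against every block column. Columns $*$ and $o$ already trail every block column and lose to it against every block row.

Let $q_o\ge n+1$ be the final recorded count of column $o$, and put $\theta=q_o/J$. Then $\theta>\tau$ and $\mathbb E\,\theta=(n+2)/J$. Up to terms common to all blocks, the best scores in row block $k$ and column block $l$ are
$$U_k=\sum_{l=1}^{k-1}(q_l-\theta)+\tfrac12|X_k|,\qquad W_l=\sum_{k=1}^{l}p_k+\tfrac12|Y_l|.$$

### E.3 The Stages

We construct stopping times $t_1<\dots<t_J$ such that the following holds after round $t_k$:

$(\mathrm S_k)$ We have $q_l=0$ for $l\ge k$, $p_l=0$ for $l>k$, and $Y_k=0$. Moreover, $U_k>U_l$ and $W_k>W_l$ for $l<k$.

Condition $(\mathrm S_1)$ holds after round $t_1$. Under $(\mathrm S_k)$ both players choose block $k$, and the stage has two phases.

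*Phase (a).* While both play in block $k$, the values $U_l$ and $W_l$ for $l<k$ are frozen, and $U_k$ and $W_k$ stay at or above their starting values. We also have $W_l\le W_k$ for $l>k$, and $U_l<U_{k+1}$ for $l>k+1$. So the column player stays in block $k$. The row player stays until
$$U_{k+1}-U_k=q_k-\tfrac12|X_k|-\theta>0.$$
Since $|X_k|\le q_k$, this takes more than $\tau$ and at most $2\theta+1$ row steps. For $k=J$ the phase never ends.

*Phase (b).* The row player now plays $(k+1,0)$. She keeps doing so, because each row step increases both $U_{k+1}$ and $q_k-\frac12|X_k|$, while $X_{k+1}$ remains zero. The column player stays in block $k$ until
$$W_{k+1}-W_k=p_{k+1}-\tfrac12|Y_k|>0.$$
Let $t_{k+1}$ be the round in which this happens. Then $(\mathrm S_{k+1})$ holds.

For $k<J$ and given $\theta$, phase (a) has expected length at most $4\theta+2$. Given $Y_k$, phase (b) has expected length at most $|Y_k|+2$, and $|Y_k|$ is at most the length of phase (a). Therefore
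$$\mathbb E\,t_J\le2n+6+(J-1)(8\,\mathbb E\,\theta+6)\le10n+16+6J\le32n.$$
By Markov's inequality,
$$\mathbb P(t_J\le64n\mid\Omega)\ge\tfrac12.\tag{7}$$
Note also that $64n+\tau\le T$.

### E.4 Regret from One Stage

Let $\Gamma^t$ be the total regret on recorded rounds:
$$\Gamma^t=\sum_{i=1}^2\Big[\max_by_i^t(b)-\sum_{s\le t:\,c_s=i}u_i(a^s)\Big].$$
Each played action maximizes the previous score, so $\Gamma^t$ is nondecreasing along every trajectory.

Condition on the history up to $t_k$. For $0\le s\le\tau$, let $H_s=|X_k|+|Y_k|$ after round $t_k+s$, so that $H_0=0$. Throughout this window both leaders lie in block $k$. Thus the sum of the two maximal scores changes by half the change in $H$. The two payoffs sum to zero and each player revises with probability $1/2$, so the recorded payoff has conditional mean zero. Hence
$$\mathbb E[H_{s+1}-H_s\mid\text{past}]=2\,\mathbb E[\Gamma^{t_k+s+1}-\Gamma^{t_k+s}\mid\text{past}]\ge0.\tag{8}$$
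So $H$ is a nonnegative integer submartingale with steps of size at most one. Every row step changes it by exactly one, and therefore
$$\mathbb E[H_{s+1}^2-H_s^2\mid\text{past}]\ge\tfrac12.$$

Suppose $\tau\ge4$. Let $\lambda=\lfloor\sqrt\tau/2\rfloor$, and let $\zeta$ be the first $s$ with $H_s=\lambda$, or $\infty$ if there is none. Optional stopping gives
$$\lambda^2\ge\mathbb E\,H_{\zeta\wedge\tau}^2\ge\tfrac\tau2\,\mathbb P(\zeta>\tau).$$
Hence $\mathbb P(\zeta\le\tau)\ge1/2$, and
$$\mathbb E\,H_\tau\ge\mathbb E\,H_{\zeta\wedge\tau}\ge\lambda/2\ge\sqrt\tau/8.$$
For $\tau<4$, the bound $\mathbb E\,H_\tau\ge\sqrt\tau/8$ follows from $\mathbb E\,H_\tau\ge\mathbb E\,H_1\ge1/2$. By (8), $\Gamma$ increases in expectation by at least $\sqrt\tau/16$ over the window.

The $J$ windows are disjoint, and the $k$-th one ends by round $T$ whenever $t_k\le64n$. Using (7) and the monotonicity of $\Gamma$, we obtain the unconditional bound
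$$\mathbb E\,\Gamma^T\ge\frac14\cdot\frac12\cdot J\cdot\frac{\sqrt\tau}{16}=\frac{J\sqrt\tau}{128}.$$

### E.5 Regret over All Rounds

For each player $i$, twice her recorded regret is at most
$$\mathrm{Reg}_i(T)+\max_b\sum_t\big(2\cdot\mathbf 1\{c_t=i\}-1\big)\big[u_i(b,a_{-i}^t)-u_i(a^t)\big].$$
For each $b$, the last sum is a martingale with increments in $[-3,3]$. By the Azuma–Hoeffding bound on its moment generating function, the expected maximum over $b$ is at most $3\sqrt{2T\log m}$. Since $J\sqrt\tau\ge\sqrt{mT}/130$,
$$\mathbb E[\mathrm{Reg}_1(T)+\mathrm{Reg}_2(T)]\ge\frac{\sqrt{mT}}{64\cdot130}-6\sqrt{2T\log m}.$$
Once $m$ exceeds an absolute constant $m_0$, the right side is at least a positive constant times $\sqrt{mT}$. $\blacksquare$
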